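# Limits of Threshold Correction in Neyman–Pearson Linear Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear Neyman–Pearson classifier fitted by empirical utility maximization misses its control level by a bias of order $n^{-2/3}$. Huang (2026a) removed this bias asymptotically by keeping the fitted combination and correcting the threshold. We prove lower bounds for all such corrections. They hold for a fixed number of features, at every pair of smooth, positive, sufficiently light-tailed class densities with a unique nondegenerate optimum. First, no threshold attached to a near maximizer is second-order unbiased uniformly over a neighborhood of the densities. Second, finite-sample control has a price that grows with the precision of the optimization. Suppose that the empirical utility is maximized to within $\gamma=o(n^{-2/3})$, except with probability $o(n^{-2/3})$, and that control in expectation is either valid under exchangeability or exactly unbiased. Then the prioritized accuracy departs from its first-order expansion by a term whose mean square is at least of order $1/(n+n^2\gamma)$. In particular, an exactly unbiased threshold for an exact maximizer loses first-order efficiency in mean squared error. For $\gamma\ge 8\log^2 n/n$, a randomized classifier that is valid under exchangeability attains the bound within a factor of order $\log^5 n$.

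KEY WORDS: Conformal prediction; Cube root asymptotics; Lower bound; Optimization tolerance; Over-optimism; Second-order asymptotics.

## 1. Introduction

A screening test is often required to reach a stated sensitivity, and is then judged by its specificity. When the test is a fixed combination of biomarkers, the requirement is easy to meet on average. An order statistic of the case scores gives a threshold with a finite-sample guarantee. The same holds for a learned combination if separate cases are reserved for the threshold (Tong, Feng and Li, 2018). Cases are scarce, however, and one would rather use them for both tasks.

Empirical utility maximization (EUM) does so. Its combination converges at the cube-root rate (Kim and Pollard, 1990; Huang and Sanda, 2022). Huang (2026a) showed that over-optimism leaves the prioritized class under-controlled at order $n^{-2/3}$, and corrected the threshold by cross-audit projection (Huang, 2026b). The resulting cEUM classifier is second-order unbiased at a fixed distribution. The correction is itself of order $n^{-2/3}$, so it costs nothing at first order. It is natural to ask whether a better correction could make this guarantee uniform, give it a rate, or make it hold in finite samples.

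Two lines of work bear on the question. The first concerns unbiased estimation. The mean of a selected normal population has no unbiased estimator (Putter and Rubinstein, 1968), and bias reduction in the absence of one inflates the variance (Doss and Sethuraman, 1989). Hirano and Porter (2012) used limit experiments to rule out local asymptotic unbiasedness for nondifferentiable functionals, and our first theorem follows their strategy. Kearns and Ron (1999) and Nachum, Urbanke and Weinberger (2026) gave worst-case lower bounds for cross-validation after empirical risk minimization. For selection problems, such obstructions are located at special distributions, typically ones with tied candidates. Here the population optimum is unique and smooth, and the ties occur in the sample.

The second line concerns conformal prediction after selection. Yang and Kuchibhotla (2025) adjust the level by a uniform deviation bound. Liang, Zhu and Barber (2024) obtain validity without splitting, but their set is essentially a union over competing models, which here would not be a linear classifier. Randomized selection can also preserve validity (Zrnic and Jordan, 2023; Hegazy et al., 2025; Cho and Awan, 2026). These constructions leave open what a valid threshold must cost.

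This article gives two lower bounds. The first shows that second-order unbiasedness cannot be made locally uniform by any choice of threshold. The second, our main result, shows that a finite-sample guarantee forces a mean-square cost inversely proportional to the optimization tolerance. The tolerance, which plays no role in the asymptotic theory, thus determines how tight control can be. For exact maximization the cost is of first order.

Throughout, accuracy means accuracy on future data given the training data, and control means control in expectation. Section 2 sets up the problem and treats asymptotic control. Section 3 gives the finite-sample lower bound, and Section 4 a classifier that nearly attains it. Section 5 discusses the scope of the results. All proofs are in the Appendix.

## 2. Second-order unbiasedness cannot be uniform

Let $P_d$ be the distribution of the features $x\in\mathbb R^k$ in class $d=0,1$, with $k\ge2$ fixed. A classifier $(t,b)$ assigns $x$ to the prioritized class 0 when $b^\top x\le t$. Its accuracies are
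$$\psi_0(t,b)=P_0(b^\top x\le t),\qquad \psi_1(t,b)=P_1(b^\top x>t).$$
Fix a control level $\rho\in(0,1)$. Let $\tau(b)$ be the $\rho$-quantile of $b^\top x$ under $P_0$, and let $\phi(b)=\psi_1\{\tau(b),b\}$. The oracle combination $\beta$ maximizes $\phi$ over $\|b\|_1=1$.

We observe independent samples of sizes $n_0=n$ from $P_0$ and $n_1$ from $P_1$. Hats denote empirical quantities. Thus $\hat\tau(b)$ is the $j$th smallest class 0 score, where $j=\lceil n\rho\rceil$, and $\hat\phi(b)=\hat\psi_1\{\hat\tau(b),b\}$.

### 2.1 Conditions and terminology

**Condition 1 (Sample sizes).** $n_1/n\to\varkappa\in(0,\infty)$.

**Condition 2 (Smooth densities).** Each $P_d$ has a positive, continuously differentiable density with $p_d(x)+|\nabla p_d(x)|\le C(1+|x|)^{-k-2}$.

**Condition 3 (Nondegenerate optimum).** The maximizer $\beta$ is unique, and the Hessian of $\phi$ at $\beta$ is negative definite on the orthogonal complement of $\beta$.

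Condition 1 is assumed throughout. A pair $P=(P_0,P_1)$ is *regular* if it satisfies Conditions 2 and 3. Let $\mathcal N_\eta(P)$ consist of the pairs with densities $p_d(1+v_d)$, where $v_d$ is continuously differentiable and
$$\int v_d\,dP_d=0,\qquad \sup|v_d|+\sup|\nabla v_d|\le\eta .$$
Such a perturbation changes $\phi$ and its first two derivatives uniformly little as $\eta\to0$. We always take $\eta>0$ small enough that all these pairs are regular. Two normal distributions with distinct means and a common nonsingular covariance form a regular pair. That pair and its neighbors also satisfy the conditions of Huang (2026a).

A *rule* is any data-dependent classifier $(\hat t,\hat b)$, possibly randomized. Its optimization gap is
$$\Delta=\max_b\hat\phi(b)-\hat\phi(\hat b).$$
The EUM and cEUM classifiers use a near maximizer, meaning that $\Delta=o_p(n^{-2/3})$. Define the *remainder* $\zeta$ of a rule by
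$$\psi_0(\hat t,\hat b)-\rho=\xi+\zeta,\qquad \xi=\rho-\hat\psi_0\{\tau(\beta),\beta\}. \tag{1}$$
The term $\xi$ has mean zero and variance $\rho(1-\rho)/n$. It is the leading error of the empirical threshold when $\beta$ is known. A rule is *second-order unbiased* if $n^{2/3}\zeta$ converges weakly to a distribution with mean zero. This is the property obtained for cEUM by Huang (2026a, Theorem 3 and Proposition 4).

### 2.2 The impossibility result

**Theorem 1.** *Let $P$ be regular, and consider any rule with $\Delta=o_p(n^{-2/3})$ under $P$.*

*(i) There is a sequence $Q_n\in\mathcal N_\eta(P)$, all with the same oracle classifier as $P$, along which the rule is not second-order unbiased.*

*(ii) If $E_P\zeta^2=O(n^{-4/3})$, then*
$$\liminf_{n\to\infty}\ n^{2/3}\sup_{Q\in\mathcal N_\eta(P)}\big|E_Q\psi_0(\hat t,\hat b)-\rho\big|>0 .$$

Under $Q$, the accuracy $\psi_0$ is of course evaluated with $Q_0$. Part (i) places no restriction on the threshold. It covers cEUM with any number of folds and repetitions. Part (ii) says that a correction whose remainder has root mean square $O(n^{-2/3})$ leaves a worst-case bias of the original order. It also has a consequence for fixed distributions.

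**Corollary 2.** *Let $P$ be regular. Suppose that $\Delta=o_p(n^{-2/3})$ and $E\zeta^2=O(n^{-4/3})$ at each fixed pair in $\mathcal N_\eta(P)$. For every positive sequence $a_n\to0$, there is a fixed $Q\in\mathcal N_\eta(P)$ at which $E_Q\psi_0(\hat t,\hat b)-\rho$ is not $O(a_nn^{-2/3})$.*

For corrections of this size and densities of this smoothness, a bias bound of $o(n^{-2/3})$ therefore cannot be replaced by any faster rate.

## 3. The price of finite-sample control

We consider two finite-sample guarantees, each required for all large $n$.

* A rule is *valid* if, for every class 1 sample, a new class 0 observation is assigned to class 0 with probability at least $\rho$ whenever it and the $n$ class 0 training observations have an exchangeable joint density.
* A rule is *exactly unbiased near $P$* if $E_Q\psi_0(\hat t,\hat b)=\rho$ for all $Q$ in some $\mathcal N_\eta(P)$.

Validity is the usual guarantee of conformal prediction (Vovk, Gammerman and Shafer, 2005). Order-statistic thresholds provide it for a fixed combination, and also under sample splitting. Exact unbiasedness involves only independent sampling from smooth densities.

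**Theorem 3.** *Let $P$ be regular and $0\le\gamma_n=o(n^{-2/3})$. Consider a rule that is valid or exactly unbiased near $P$, and that satisfies*
$$\Pr{}_P(\Delta>\gamma_n)=o(n^{-2/3}). \tag{2}$$
*There are constants $c,C>0$, depending only on $P$, $\rho$ and $\varkappa$, and events $\mathcal E_n$ such that, under $P$ and for large $n$,*
$$\Pr(\mathcal E_n)\le C(1+n\gamma_n)\,n^{-1/3},\qquad E(\zeta_+;\mathcal E_n)\ge c\,n^{-2/3}. \tag{3}$$
*Consequently, with another such constant,*
$$E\zeta^2\ \ge\ \frac{c}{n+n^2\gamma_n}. \tag{4}$$

The mechanism is as follows. Let $L\asymp1+n\gamma_n$. With probability of order $Ln^{-1/3}$, two combinations at distance $n^{-1/3}$ compete for the maximum to within $L$ observations. The rule must switch from one to the other inside this window, and the switch generates under-control of order $n^{-2/3}$. An asymptotic correction may compensate for it on average over all samples. A finite-sample guarantee forces the compensation onto the nearly tied samples. The narrower the window, the larger the compensation must be.

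By (4), $n^{4/3}E\zeta^2\to\infty$ for every rule covered by the theorem. At the smallest tolerances, the remainder is as large in mean square as the leading term of (1).

**Corollary 4.** *Let $P$ be regular and let (2) hold with $\gamma_n=O(1/n)$, as it does for any exact maximizer. Suppose that the rule is exactly unbiased near $P$, or that it is valid and $\zeta=o_p(n^{-1/2})$. Then*
$$\liminf_{n\to\infty}\ nE_P\{\psi_0(\hat t,\hat b)-\rho\}^2>\rho(1-\rho).$$

The condition $\zeta=o_p(n^{-1/2})$ says that the rule has the same first-order expansion as EUM and cEUM.

## 4. A classifier that nearly attains the bound

To show that the dependence on $\gamma_n$ in (4) is correct, we spread the switch over the whole tolerance window. We use the exponential mechanism of McSherry and Talwar (2007), with a score in the style of inverse sensitivity (Asi and Duchi, 2020).

Let $\hat\tau_i(b)$ be the $i$th smallest class 0 score, taken as $-\infty$ for $i\le0$ and $+\infty$ when $i$ exceeds the sample size. Put
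$$R_i(b)=\{x:b^\top x>\hat\tau_i(b)\},\qquad \hat\phi_i(b)=\hat P_1R_i(b).$$
Let $\mathcal B$ be a $1/n$-net of the unit sphere with $O(n^{k-1})$ points, and let $\alpha=\log^2n/(n\gamma_n)$. Define
$$S(b)=\min\Big\{s\in\{0,1,\dots\}:\hat\phi_{j-s}(b)\ge\max_{b'\in\mathcal B}\hat\phi_{j+s}(b')\Big\},$$
and draw $\hat b$ from $\mathcal B$ with probabilities $\pi(b)\propto e^{-\alpha S(b)}$. Next, set
$$V_i=\sum_{b,b'\in\mathcal B}\pi(b)\pi(b')\,n\hat P_0\{R_i(b)\setminus R_i(b')\}.$$
Let $J$ be the least $i\le n$ with
$$i\ge(n+1)\rho+8\alpha(V_i+1), \tag{5}$$
and let $J=n+1$ if there is none. The threshold is $\hat t=\hat\tau_J(\hat b)$.

**Theorem 5.** *Let $8\log^2n/n\le\gamma_n\le n^{-2/3}$. The rule above is valid. At every regular $P$,*
$$\Pr(\Delta>\gamma_n)=O(n^{-3}),\qquad E\zeta^2=O\Big(\frac{\log^5n}{n^2\gamma_n}\Big).$$

Take $\gamma_n=n^{-a}$ with $2/3<a<1$. By Theorems 3 and 5, the best order of $E\zeta^2$ among valid rules satisfying (2) is $n^{a-2}$, up to logarithmic factors. The first-order loss in Corollary 4 disappears once $n\gamma_n/\log^5n\to\infty$. With $\gamma_n=n^{-2/3}/\log n$, the combination is still a near maximizer, control holds in finite samples, and the root mean square of $\zeta$ is $O(n^{-2/3}\log^3n)$.

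## 5. Discussion

Threshold correction can deliver finite-sample control at nearly the scale of the cEUM correction, but only if the optimization is deliberately imprecise. The lower bounds hold at every regular pair, so they apply to the simplest binormal model.

The results have several limits. The first-order loss in Corollary 4 concerns mean squared error. It comes from rare samples and need not appear in the limiting distribution. Theorem 3 does not cover rules whose only guarantee is an inequality under independent sampling, nor control in probability. Theorem 5 establishes near sharpness for valid rules, and we do not claim it for exactly unbiased ones. Its logarithmic factors are probably not optimal, and its classifier is a theoretical device that enumerates a grid.

## Appendix: Technical details

Write $r=n^{-1/3}$, $\ell=\log n$, $\bar r=(\ell/n)^{1/3}$ and $\gamma=\gamma_n$. Positive constants $c,C$ may change from line to line, and $n$ is large.

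After an affine change of features, $x=(y,z)\in\mathbb R\times\mathbb R^{k-1}$, the oracle assigns $\{y\le0\}$ to class 0, and $\int z\,p_0(0,z)\,dz=0$. We write $g$ for the direction $(1,g)$, and $R(t,g)=\{y+g^\top z>t\}$. By Condition 2, $\psi_d$, $\tau$ and $\phi$ are twice continuously differentiable, with $\tau(0)=0$ and $\nabla\tau(0)=0$. On compact parameter sets, the score densities $f_d(t,g)$ are bounded above and away from zero, and
$$P_d\{R(t,g)\triangle R(t',g')\}\asymp|t-t'|+|g-g'|. \tag{A.1}$$

Put $H=\nabla^2\phi(0)$, $\lambda=f_1(0,0)/f_0(0,0)$ and $\mathcal L=\psi_1+\lambda\psi_0$. The gradient of $\mathcal L$ vanishes at $(0,0)$. By Condition 3, $\phi(g)\le\phi(0)-c|g|^2$ for $|g|\le1$, and $\phi\le\phi(0)-c$ in all other directions. Let $\zeta(g)=\psi_0\{\hat\tau(g),g\}-\rho-\xi$ be the remainder of the uncorrected threshold.

### Preliminary lemmas

Let $\Omega_d$ be the event that no $k+1$ class $d$ observations lie on a hyperplane and that
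$$|\hat P_dA-P_dA|\le C\{(\ell P_dA/n)^{1/2}+\ell/n\} \tag{A.2}$$
for all intersections $A$ of two half-spaces. The relative Vapnik–Chervonenkis inequalities give $\Pr(\Omega_d^c)=O(n^{-3})$ for a suitable $C$ (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1).

**Lemma A1.** *Let $|g|,|g'|\le1$, and let $i\le i'$ be within $n^{3/4}$ of $j$. Statements (a) and (b) hold on $\Omega_0$, and (c) and (d) hold on $\Omega_0\cap\Omega_1$.*

*(a) $c|g-g'|\le P_d\{R_i(g)\triangle R_{i'}(g')\}\le C\{|g-g'|+(i'-i+\ell)/n\}$.*

*(b) For fixed $K$, both $\zeta(g)$ and $P_1R_j(g)-P_1R_j(0)$ are $O(\bar r^2)$ uniformly in $|g|\le K\bar r$.*

*(c) $c(i'-i)/n-C\ell/n\le\hat\phi_i(g)-\hat\phi_{i'}(g)\le C(i'-i+\ell)/n$.*

*(d) $\hat\phi_i\to\phi$ uniformly over such $i$ and all directions, and $\hat\phi(g)-\hat\phi(0)\le-c|g|^2+C\bar r^2$.*

*Proof.* By (A.2), $\psi_0\{\hat\tau_i(b),b\}=i/n+O\{(\ell/n)^{1/2}\}$ uniformly. This gives the uniform convergence in (d). It also shows that $\theta=\sup_{|g|\le1}|\hat\tau(g)-\tau(g)|$ is $O\{(\ell/n)^{1/2}\}$.

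For (a), let $t,t'$ be the two thresholds. The two sets have class 0 empirical masses within $(i'-i+k)/n$ of each other. Hence (A.1) and (A.2) give
$$c|t-t'|-C|g-g'|\le C(i'-i+\ell)/n+C\{(|t-t'|+|g-g'|)\ell/n\}^{1/2}.$$
Solve for $|t-t'|$ and use (A.1). For (c), apply (A.2) in both classes to the slab $R_i(g)\setminus R_{i'}(g)$, whose $P_0$ and $P_1$ masses are comparable.

Let $\mathbb G=(\hat\psi_1-\psi_1)+\lambda(\hat\psi_0-\psi_0)$. Since $\hat\psi_0\{\hat\tau(g),g\}=\rho+O(1/n)$ and $\nabla\mathcal L(0,0)=0$,
$$\hat\phi(g)=\phi(g)+\mathbb G\{\hat\tau(g),g\}+O(\theta^2+\theta|g|+1/n), \tag{A.3}$$
$$\zeta(g)=(\hat\psi_0-\psi_0)(0,0)-(\hat\psi_0-\psi_0)\{\hat\tau(g),g\}+O(1/n). \tag{A.4}$$
The increments of $\hat\psi_d-\psi_d$ from $(0,0)$ to $\{\hat\tau(g),g\}$ are at most $C\{(|g|+\theta)\ell/n\}^{1/2}+C\ell/n$ on $\Omega_d$. This yields the rest of (d) and the bound on $\zeta(g)$. Finally, $P_1R_j(g)=\mathcal L\{\hat\tau(g),g\}-\lambda\{\rho+\xi+\zeta(g)\}$ gives the rest of (b). ∎

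Let $\mathbb W_0,\mathbb W_1$ be independent Gaussian white noises with intensities $\nu_d(dy,dz)=p_d(0,z)\,dy\,dz$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\nu_0)$. Define
$$e_g=1\{y+g^\top z\le0\}-1\{y\le0\},\qquad Z(g)=\lambda\mathbb W_0(e_g)-\varkappa^{-1/2}\mathbb W_1(e_g)+g^\top Hg/2.$$
Let $g_1$ be the first unit vector of $\mathbb R^{k-1}$, and $g_2=-g_1$. For a small fixed $\varepsilon>0$, let $B_1,B_2$ be the closed balls of radius $\varepsilon$ about $g_1,g_2$. Let $B_0$ be the closure of the complement of $B_1\cup B_2$, and put $M_m=\max_{B_m}Z$.

**Lemma A2.** *(a) The process $Z_n(g)=r^{-2}\{\hat\phi(rg)-\hat\phi(0)\}$ converges weakly to $Z$ on compact sets. The convergence is joint with that of $(n_d/r)^{1/2}(\hat P_d-P_d)u(y/r,z)$ to $\mathbb W_d(u)$, for any finite collection of continuous, compactly supported $u$. Moreover, $Z_n(g)\le-c|g|^2+O_p(1)$ uniformly in $|g|\le1/r$, and $\zeta(rg)=O_p(r^2)$ uniformly on compact sets.*

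*(b) For every $K>0$, $\Pr(|M_1-M_2|<1,\ M_1\wedge M_2>M_0+K)>0$.*

*Proof.* The functions $1_{R(t,g)}-1_{R(0,0)}$ form a VC class, and their envelope over a parameter ball of radius $\delta$ has second moment $O(\delta)$. Kim and Pollard (1990, Lemma 4.1 and Theorem 4.7) give two facts for the centered empirical averages of such a class. For any $\delta'>0$, they are bounded by $\delta'(t^2+|g|^2)+O_p(r^2)$ uniformly on bounded sets. After cube-root rescaling they converge weakly to a continuous Gaussian process. Insert these facts in (A.3) and (A.4), using $\theta=O_p(n^{-1/2})$ and $\tau(rg)=O(r^2|g|^2)$. The Lindeberg theorem identifies the joint limit. This proves (a).

For (b), the Gaussian part of $Z$ is self-similar with index $1/2$. It is therefore a random element of the separable Banach space of continuous $f$ with $f(0)=0$ and $f(g)=o(|g|)$ at infinity, normed by $\sup|f(g)|/(1+|g|)$. Its support is the closure of its Cameron–Martin space (Bogachev, 1998, Theorem 3.6.1). That space contains every function
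$$g\mapsto\langle u,e_g\rangle=\int\!\!\int_0^{-g^\top z}u(y,z)\,dy\;p_0(0,z)\,dz,\qquad u\in L^2(\nu_0).$$
Take $u$ to be $\cos y$ or $\sin y$, truncated to a long interval, times an approximate point mass at $z_0$. Bounded, locally uniform convergence implies convergence in our norm, so the support contains $\sin(g^\top z_0)$ and $1-\cos(g^\top z_0)$ for all $z_0$. It thus contains all continuous periodic functions vanishing at 0. Letting the period grow gives all compactly supported ones.

Choose such an $f$ so that $f(g)+g^\top Hg/2$ is nonpositive on $B_0$ and has maximum $K+1$ on each of $B_1,B_2$. The event in (b) holds on a neighborhood of $f$. ∎

### Proof of Theorem 1

*Step 1: local alternatives.* Let $\mathcal U$ consist of the compactly supported $C^1$ functions $u(y,z)$ that vanish near $y=0$ and, for each $z$, integrate to zero over both $y>0$ and $y<0$. This space is dense in $L^2(\nu_d)$, because a nonzero half-line integral can be cancelled over a long interval at small $L^2$ cost. For $u=(u_0,u_1)\in\mathcal U^2$, let $Q_n$ have densities
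$$p_d(y,z)+(n_dr)^{-1/2}u_d(y/r,z)\,p_d(0,z).$$
For $u$ near zero in any finite-dimensional subspace, $Q_n\in\mathcal N_\eta(P)$.

The accuracies under $Q_n$ and $P$ coincide for $(t,g)$ sufficiently near $(0,0)$. Since $\eta$ is small, the utility under $Q_n$ is strictly concave on a fixed neighborhood of $g=0$ containing its maximizer. The oracle classifier is therefore unchanged.

Write $\mathbb W(u)=\mathbb W_0(u_0)+\mathbb W_1(u_1)$, with variance $\|u\|^2$. A Taylor expansion shows that the likelihood ratio of the data converges to $\exp\{\mathbb W(u)-\|u\|^2/2\}$, jointly with the limits in Lemma A2. It is bounded in $L^4$, since each factor has fourth moment $1+O(1/n)$.

*Step 2: an identity in the limit.* Suppose that (i) or (ii) fails. In the second case, pass to a subsequence along which the scaled supremum tends to zero. In both cases $r^{-2}\zeta$ is tight under $P$. By Lemmas A1(d) and A2(a), $\hat b$ has direction $\hat g=O_p(r)$. Then (1) gives $\hat t=o_p(r)$ in the normalization $(1,\hat g)$.

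Choose orthonormal bases of the spaces $L^2(\nu_d)$ from $\mathcal U$. Along a further subsequence, $(r^{-2}\zeta,\hat g/r)$ converges under $P$ to some $(T,U)$, jointly with $Z_n$ and the basis coordinates of the noises. Here $U$ maximizes $Z$. Replacing $P$ by $Q_n$ in the definition of $\psi_0$ adds to $r^{-2}\zeta$ the bounded quantity
$$\int u_0\,1\{y+(\hat g/r)^\top z\le\hat t/r\}\,d\nu_0\ \rightsquigarrow\ \langle u_0,e_U\rangle .$$
It follows that
$$E\big[e^{\mathbb W(u)}\{T+\langle u_0,e_U\rangle\}\big]=0, \tag{A.5}$$
with absolute convergence, for $u$ near zero in each finite span of the bases. If (i) fails, this is Le Cam's third lemma. If (ii) fails, it follows from $E_{Q_n}\xi=0$ and uniform integrability, since $r^{-2}\zeta$ is bounded in $L^2$ and the likelihood ratio in $L^4$.

The left side of (A.5) is analytic in complex $u$ with small real part. It therefore vanishes at all imaginary $u$. Let $\mathsf D$ be the Malliavin derivative with respect to $\mathbb W_0$. Fourier inversion and approximation give
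$$E(FT)+E\langle\mathsf DF,e_U\rangle=0 \tag{A.6}$$
for every bounded smooth function $F$ of finitely many basis coordinates with bounded gradient.

By self-similarity and Gaussian concentration, the radius of $\{g:Z(g)\ge Z(g')\}$ has all moments for each fixed $g'$. In particular $E\langle e_U,e_U\rangle\le CE|U|<\infty$. Also $E|T|<\infty$. Every bounded $F$ in the Gaussian Sobolev space $\mathbb D^{1,2}$ is a limit in that space of uniformly bounded functions of the above kind. Hence (A.6) holds for all such $F$. We use the standard product and Lipschitz chain rules for $\mathbb D^{1,2}$ (Nualart, 2006, Section 1.2).

*Step 3: contradiction at a tie.* The increments of $Z$ have positive variance, so its maximizer $U_m$ on $B_m$ is almost surely unique (Kim and Pollard, 1990, Lemma 2.6). Approximation by maxima over finite sets, with the moment bound above, gives $M_m\in\mathbb D^{1,2}$ and $\mathsf DM_m=\lambda e_{U_m}$. Put
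$$\Theta=M_1-M_2,\qquad \kappa=\min\{1,(M_1\wedge M_2-M_0)_+\},\qquad F_\delta=\kappa\,(1-|\Theta|/\delta)_+ .$$

Let $\Lambda$ be a small neighborhood of $(y,z)=(1/2,-g_1)$. On $\Lambda$, $e_g=1$ for $g\in B_1$ and $e_g=0$ for $g\in B_2$. Thus $\Theta=\lambda\mathbb W_0(1_\Lambda)+\Theta'$, where $\Theta'$ depends only on the noise orthogonal to $1_\Lambda$. In particular, $\Theta$ has a density.

When $\kappa>0$, $U$ is the better of $U_1,U_2$. Call the other one $U'$. The functions $e_{g_1}$ and $e_{g_2}$ are orthogonal. For small $\varepsilon$, continuity therefore gives
$$\langle\mathsf D|\Theta|,e_U\rangle=\lambda\langle e_U-e_{U'},e_U\rangle\ge c.$$
Applying (A.6) to $F_\delta$ yields
$$\frac c\delta\,E(\kappa;|\Theta|<\delta)\le E\big(|T|+|\langle\mathsf D\kappa,e_U\rangle|;\ |\Theta|<\delta\big).$$
The right side tends to zero as $\delta\to0$.

For the left side, condition on the noise orthogonal to $1_\Lambda$. Let $\kappa^*$ be the value of $\kappa$ when $\mathbb W_0(1_\Lambda)$ is reset to make $\Theta=0$, and let $\varphi$ be the normal density of $\lambda\mathbb W_0(1_\Lambda)$. The left side tends to $2cE\{\varphi(-\Theta')\kappa^*\}$. The reset changes $Z$ by at most $|\Theta|$ everywhere. Hence $\kappa^*=1$ on the event of Lemma A2(b) with $K=3$, and the limit is positive. This is a contradiction. ∎

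### Proof of Corollary 2

Identify $\mathcal N_\eta(P)$ with a closed ball in the Banach space of pairs $(v_0,v_1)$. For each $n$, the bias is continuous on this ball. If the assertion fails, the closed sets
$$\{Q:|E_Q\psi_0(\hat t,\hat b)-\rho|\le ma_nn^{-2/3}\text{ for all }n\},\qquad m=1,2,\dots,$$
cover the ball. By Baire's theorem, one of them contains some $\mathcal N_{\eta'}(Q^*)$. This contradicts Theorem 1(ii) at $Q^*$. ∎

### Proof of Theorem 3

Let $X$ be the class 0 sample and $X+x$ the sample with $x$ added. Dependence on the class 1 sample is suppressed. Let $R$ be the set that the rule assigns to class 1.

*Step 1: the guarantee as an inequality.* Let $\omega\in[0,1]$ be a function of $n+1$ class 0 observations and $n_1$ class 1 observations, symmetric within each class. We claim that
$$E\int\omega(X+x)\{1_R(x)-(1-\rho)\}\,dP_0(x)\le0. \tag{A.7}$$
For a valid rule, fix the class 1 sample and use the exchangeable density proportional to $\omega\,p_0^{\otimes(n+1)}$.

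For an exactly unbiased rule, we use the completeness argument of Halmos (1946). The left side of (A.7) vanishes for $\omega=(1+v_0)^{\otimes(n+1)}(1+v_1)^{\otimes n_1}$ with small mean-zero $v_d$. It is a polynomial in the two factors, homogeneous in each. It therefore vanishes for arbitrary bounded $C^1$ factors with bounded gradients. By polarization, these products span a dense subspace of the symmetric $L^2$ functions. So (A.7) holds with equality for every bounded symmetric $\omega$.

Put $\bar R=\{1_{R_j(rg_1)}+1_{R_j(rg_2)}\}/2$. For a fixed $b$, the point $x$ lies in $R_j(b)$ when its rank in $X+x$ exceeds $j$. Under any exchangeable density this has probability $1-j/(n+1)\ge1-\rho-1/n$. Thus
$$E\int\omega(X+x)\{1_R(x)-\bar R(x)\}\,dP_0(x)\le1/n. \tag{A.8}$$

*Step 2: two wedges.* For $m=1,2$, let $\mathcal H_m=\{R(rt,rg):|t|\le\varepsilon,\ g\in B_m\}$. The members of $\mathcal H_m$ agree outside the strip
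$$|y+rg_m^\top z|\le\varepsilon r(1+|z|),$$
which has mass at most $C\varepsilon r$. Because $z$ is centered, each of the wedges $R(0,rg_1)\setminus R(0,rg_2)$ and $R(0,rg_2)\setminus R(0,rg_1)$ has $P_0$ mass $r\int|z_1|p_0(0,z)\,dz+o(r)$.

Remove both strips from these wedges and trim the larger remainder. This gives sets $\Lambda_1,\Lambda_2$ of equal $P_0$ mass $w$. Let $\Lambda_0$ be the union of the strips and the trimmed part. Fix $\varepsilon$ so small that
$$w\asymp r,\qquad P_0\Lambda_0\le w/4 .$$
For $m=1,2$, every member of $\mathcal H_m$ contains $\Lambda_m$ and misses the other wedge. Outside $\Lambda_0\cup\Lambda_1\cup\Lambda_2$, all members of $\mathcal H_1\cup\mathcal H_2$ agree. Also $P_1\Lambda_m\asymp r$, since at least half of the $P_0$ mass of $\Lambda_m$ lies in a fixed compact set, where $p_1/p_0\ge c$.

*Step 3: distance from a tie.* For a class 0 sample of any size, let $\Phi_m(s)$ be the largest $\hat P_1$ mass of a member of $\mathcal H_m$ containing at most $s$ class 0 observations. Set $\Phi_m(s)=-\infty$ if there is no such member. With $s_0=n-j$, define
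$$D_1=\min\{a\in\mathbb Z:\Phi_1(s_0+a)\ge\Phi_2(s_0-a)-\gamma\}.$$
Define $D_2$ by exchanging the labels, and put $D=D_1\vee D_2$. These are finite and have the following properties.

* At most one of $D_1,D_2$ is positive.
* Adding a class 0 observation changes each $D_m$ by at most 1. Indeed, the new $\Phi_m(s)$ lies between the old $\Phi_m(s-1)$ and $\Phi_m(s)$.
* Moving a class 0 observation from $\Lambda_2$ to $\Lambda_1$ raises $D_1$ by exactly 1 and lowers $D_2$ by exactly 1. Indeed, it replaces $\Phi_1(s),\Phi_2(s)$ by $\Phi_1(s-1),\Phi_2(s+1)$.

For a constant $K_1$ chosen below, let $\mathcal A$ be the set of training data for which:

1. every direction with $\hat\phi\ge\max\hat\phi-\gamma$ lies in $rB_1\cup rB_2$;
2. $|\hat\tau(rg)|\le\varepsilon r$ and $|\zeta(rg)|\le K_1r^2$ for all $g\in B_1\cup B_2$.

On $\mathcal A$ we have $\Phi_m(s_0)=\max_{g\in B_m}\hat\phi(rg)$. Hence, on $\mathcal A\cap\{\Delta\le\gamma\}$, $D_1>0$ forces the rule to choose from $rB_2$, and $D_2>0$ forces it to choose from $rB_1$.

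Let $L=L_0+\lceil n\gamma\rceil$ for a large fixed integer $L_0$, so that $Lr\to0$. Put $\mathcal E_n=\mathcal A\cap\{D\le L\}$.

Let $N_m$ be the class 0 count in $\Lambda_m$, and $N=N_1+N_2$. Generate the class 0 points in $\Lambda_m$ as the first $N_m$ terms of an independent sequence from $P_0(\cdot\mid\Lambda_m)$. Let $\mathcal F$ be generated by these two sequences, $N$, the other class 0 points, and the class 1 sample. Given $\mathcal F$, $N_1$ is binomial$(N,1/2)$, while $D_1-N_1$ and $D_2+N_1$ are constants. Therefore
$$\Pr(D_m=a)\le CE(1+N)^{-1/2}\le Cr\quad\text{for every }a. \tag{A.9}$$

On $\mathcal A\cap\{D\le0\}$, the finite numbers $\Phi_1(s_0)$ and $\Phi_2(s_0)$ differ by at most $\gamma$. Moving a class 1 observation between the wedges changes their difference by $2/n_1$. The same binomial argument, now in class 1, bounds the probability of this event by $C(1+n\gamma)r$. Together with (A.9), this gives $\Pr(\mathcal E_n)\le CLr$, the first part of (3).

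*Step 4: near ties occur.* Let $h(X)$ be the least number of class 0 observations that must be replaced to leave $\mathcal A$, with $h=0$ outside $\mathcal A$. We show that
$$\Pr(D_1=a,\ h\ge1/r)\ge cr\qquad(0\le a\le L), \tag{A.10}$$
with $c$ independent of $L_0$.

Consider the event that $\Omega_0\cap\Omega_1$ holds and that the maxima of $Z_n$ over $B_m\cap\{|g|\le1/r\}$ satisfy the inequalities of Lemma A2(b). For each fixed $K$, its probability is bounded away from zero by Lemma A2. On this event,
$$\Phi_m(s_0+a)=\max_{g\in B_m}\hat\phi_{j-a}(rg)\qquad\text{for }a=O(1/r).$$
Since $|\Phi_1(s_0)-\Phi_2(s_0)|<r^2$ and $\gamma\le r^2$, the lower bound in Lemma A1(c) gives $|D_1|\le K_0/r$. The constant $K_0$ does not depend on $K$.

Now replace at most $a_0=\lceil(K_0+3)/r\rceil$ class 0 observations. Each new threshold lies between $\hat\tau_{j-a_0}$ and $\hat\tau_{j+a_0}$. By Lemma A1, $\hat\phi(g)$ and $\zeta(g)$ change by at most $C_0r^2$ on $|g|\le1$, where $C_0$ does not depend on $K$. All other directions remain suboptimal by a fixed amount, and the thresholds on $rB_1\cup rB_2$ remain $o(r)$. Take $K=2C_0+2$. Then take $K_1$ large, using the tightness of $r^{-2}\zeta(rg)$. We conclude that, with probability at least some $c>0$,
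$$h\ge(K_0+3)/r,\qquad |D_1|\le K_0/r .$$
For large $K_2$, we may also require $nw\le N\le4nw$ and $|N_1-N/2|\le K_2/r$, and keep a positive lower bound on the probability.

The event that some value of $N_1$ meets all these requirements belongs to $\mathcal F$ and has probability at least $c$. On it, changing that value by at most $(K_0+1)/r$ makes $D_1=a$ and leaves $h\ge1/r$. The new value is within $CN^{1/2}$ of $N/2$. Its conditional probability is therefore at least $cN^{-1/2}\ge cr$. This proves (A.10).

*Step 5: the weight.* Define
$$\chi=\min\{1,(1-D/L)_+\},\qquad \kappa(X)=\min\{1,rh(X)\}.$$
Let $\kappa^+(X+x)$ be the minimum of $\kappa$ over the $n+1$ subsamples of size $n$. Then $0\le\kappa(X)-\kappa^+(X+x)\le r$. In (A.8), take
$$\omega(X+x)=\kappa^+(X+x)\,\chi(X+x).$$
This function is symmetric, and it vanishes for all $x$ unless $\mathcal E_n$ occurs.

Work on $\mathcal E'=\mathcal E_n\cap\{\Delta\le\gamma\}$. Let $\sigma=1$ if the chosen direction lies in $rB_1$, and $\sigma=-1$ if it lies in $rB_2$. Put $f=1_{R_j(\hat b)}-\bar R$. Then $f=\sigma/2$ on $\Lambda_1$, $f=-\sigma/2$ on $\Lambda_2$, $|f|\le1$ on $\Lambda_0$, and $f=0$ elsewhere. Thus $P_0|f|\le Cr$. Property 2 of $\mathcal A$ gives $|P_0f|\le2K_1r^2$. Consequently
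$$\int\omega(X+x)f\,dP_0\ge\kappa(X)\,I-Cr^2,\qquad I=\int\{\chi(X+x)-\chi(X)\}f\,dP_0 .$$

There are three cases, according to the value of $D=D(X)$.

* If $D\le-1$, then $\chi(X+x)=\chi(X)=1$ and $I=0$.
* If $2\le D\le L-1$, Step 3 gives $\sigma\{\chi(X+x_1)-\chi(X+x_2)\}=1/L$ for $x_m\in\Lambda_m$. Hence $I\ge w/(2L)-P_0\Lambda_0/L\ge w/(4L)$.
* If $D\in\{0,1,L\}$, then $|I|\le Cr/L$. By (A.9), this case has probability at most $Cr$.

Using (A.10), we obtain
$$E\Big(\int\omega f\,dP_0;\ \mathcal E'\Big)\ge\frac w{4L}\{c(L-2)r-\Pr(\Delta>\gamma)\}-\frac{Cr^2}L-CLr^3\ge c_1r^2$$
for some $c_1>0$, once $L_0$ and then $n$ are large.

The half-spaces $R$ and $R_j(\hat b)$ are nested. On $\mathcal E'$, therefore,
$$\int\omega\,\{1_{R_j(\hat b)}-1_R\}\,dP_0\le P_0\{R_j(\hat b)\setminus R\}\le\zeta_++K_1r^2 .$$
Substitution in (A.8) gives
$$E(\zeta_+;\mathcal E_n)\ge c_1r^2-CLr^3-\Pr(\Delta>\gamma)-1/n\ge c_1r^2/2 .$$
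This completes (3). The Cauchy–Schwarz inequality gives (4). ∎

### Proof of Corollary 4

It suffices to consider subsequences along which $nE\zeta^2$ is bounded. By (1) and (4), we need only show that $nE(\xi\zeta)\to0$. If $\zeta=o_p(n^{-1/2})$, this follows from the uniform integrability of $n\xi^2$.

For an exactly unbiased rule, use equality in (A.7) with $\omega=\sum_{i\le n+1}(1\{y_i\le0\}-\rho)$. This gives
$$nE\{\xi(\xi+\zeta)\}=E\big[P_0(R^c\cap\{y\le0\})-\rho\,\psi_0(\hat t,\hat b)\big].$$
The direction is consistent and $\psi_0(\hat t,\hat b)\to\rho$ in probability. The right side therefore tends to $\rho(1-\rho)$, which equals $nE\xi^2$. ∎

### Proof of Theorem 5

*Step 1: validity.* Fix the class 1 sample and $n+1$ class 0 points with no tied scores on $\mathcal B$. A superscript $+$ refers to the full set, with $j$ and $\alpha$ unchanged. A superscript $-l$ refers to the set without point $l$.

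Order statistics interlace, so $\hat\phi_i^{-l}\le\hat\phi_i^+\le\hat\phi_{i-1}^{-l}$. Hence $|S^+-S^{-l}|\le1$, and $\pi^+/\pi^{-l}$ lies in $[e^{-2\alpha},e^{2\alpha}]$. For each pair $b,b'$, adding a point raises the class 0 count in $R_i(b)\setminus R_i(b')$ by at most one. The $\pi^+$-average $V_i^+$ of these counts therefore satisfies
$$V_i^+\le e^{4\alpha}(V_i^{-l}+1). \tag{A.11}$$

Let $i=\min_lJ^{-l}$. If $i=n+1$, every omitted point is assigned to class 0. Otherwise, let $q_l$ be the $\pi^+$ probability that point $l$ has one of the $i$ lowest scores. Then $\sum_lq_l=i$ and $\sum_lq_l(1-q_l)=V_i^+$.

Apply the bound on $\pi^+/\pi^{-l}$ to this event and to its complement. The rule trained without point $l$ assigns it to class 0 with probability at least
$$q_l-(e^{2\alpha}-1)\min(q_l,1-q_l)\ge q_l-2(e^{2\alpha}-1)q_l(1-q_l).$$
The sum over $l$ is at least $i-2(e^{2\alpha}-1)V_i^+$. Since $\alpha\le1/8$, we have $2(e^{2\alpha}-1)e^{4\alpha}\le8\alpha$. By (A.11) and (5), applied to an $l$ with $J^{-l}=i$, the sum is at least $(n+1)\rho$. Exchangeability now gives validity.

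*Step 2: tolerance.* Put $s=(k+2)\ell/\alpha=(k+2)n\gamma/\ell$. Since $\min_{\mathcal B}S=0$, we have $\pi(S>s)=O(n^{-3})$. On $\Omega_0\cap\Omega_1$, Lemma A1(a,d) and (A.2) give $\max\hat\phi-\max_{\mathcal B}\hat\phi\le C\ell/n$. By Lemma A1(c,d), every $b$ with $S(b)\le s$ then has gap at most $C(s+\ell)/n\le\gamma$. Its direction satisfies $|g|\le K\bar r$ for a fixed $K$. In particular, $\Pr(\Delta>\gamma)=O(n^{-3})$.

*Step 3: the near maximizers are rarely far apart.* Condition on a class 0 sample in $\Omega_0$. The sets $R_j(g)$, for grid directions with $|g|\le K\bar r$, are then fixed. By Lemma A1, their $P_1$ masses are $\mu+O(\bar r^2)$, where $\mu=P_1R_j(0)$, and each differs from $R_j(0)$ on a set of mass $O(\bar r)$.

Let $R^*$ maximize $\hat P_1$ over this family. Among the members within $\gamma$ of that maximum, let $R'$ maximize $\delta=P_1(R'\triangle R^*)$. With $\Gamma=n_1\gamma$, we claim that
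$$\Pr(\delta\ge a)\le C\Gamma\bar r^2/a\qquad(a>0). \tag{A.12}$$

Let $G_m$ be the largest class 1 count over the family in a sample of size $m$. By (A.2), $EG_m\le m(\mu+C\bar r^2)$ for $n_1\le m\le2n_1$. Add $q\le n_1$ fresh class 1 observations. The increase $G_{n_1+q}-G_{n_1}$ is at most the number of fresh points in a symmetrically chosen maximizer for the enlarged sample. By exchangeability, its mean is at most $q(\mu+C\bar r^2)$.

The increase is also at least $N^*+(N'-N^*-\Gamma)_+$, where $N^*,N'$ count the fresh points in $R^*,R'$. Given the old sample, $N^*$ and $N'$ both have mean $q\mu+O(q\bar r^2)$. Let $\Sigma$ be $N'-N^*$ centered at its conditional mean. Combining the two bounds gives
$$E(\Sigma-\Gamma)_+\le Cq\bar r^2 .$$

In proving (A.12), we may assume $\Gamma\bar r^2\le a\le1$. When $\delta\ge a$, $\Sigma$ is conditionally a sum of bounded independent terms with total variance at least $qa/2$. Its second and fourth moments show that $\Sigma_+$ has conditional mean at least $c(qa)^{1/2}$ if $qa\ge1$. Take $q=\lceil4\Gamma^2/(c^2a)\rceil$, which is at most $C\Gamma/\bar r^2=o(n)$. Then $\Gamma\Pr(\delta\ge a)\le Cq\bar r^2$, which is (A.12).

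Since $\delta\le C\bar r$, integrating (A.12) gives
$$E(\delta^2;\Omega_0)\le C\Gamma\bar r^3\le C\gamma\ell .$$

*Step 4: the remainder.* Work on $\Omega_0\cap\Omega_1$. By Step 2 and Lemma A1(a), the directions with $S\le s$ have diameter at most $C\delta$. The same lemma and (A.2) give $V_i\le C(n\delta+\ell)$ for $|i-j|\le n^{3/4}$. By (5),
$$0\le J-j\le C(\alpha n\delta+\ell)=o(n^{3/4}).$$
When $S(\hat b)\le s$, Lemma A1(a,b) now gives $|\zeta|\le C(\bar r^2+\alpha\delta)$. As $|\zeta|\le2$ always,
$$E\zeta^2\le C(\bar r^4+\alpha^2\gamma\ell+n^{-3})\le\frac{C\ell^5}{n^2\gamma}.\qquad∎$$
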